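# A Short Proof of Sure Screening for Group Screening Based on Information Gain Ratio

Claude

*Autonomous unpublished manuscript*

Wang, Deng, and Yu established a sure screening property for their method of ranking grouped covariates by information gain ratio. We give a short proof under the conditions their argument uses: lower bounds on the cell probabilities, a minimum signal strength, and polynomial growth of the numbers of classes and categories. The key fact is that a relative error of at most $\eta$ in every cell of a positive probability table changes the gain ratio by at most $2\eta$. Hoeffding's inequality then gives their probability bounds, with exponents that are never worse. Continuous covariates need only continuous distribution functions, so the density conditions can be dropped. Their ranking consistency theorem also follows, provided that $\log p=o(n)$. Two examples show that neither this proviso nor the lower bounds on the cell probabilities can simply be omitted.

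## 1. Introduction

When covariates far outnumber observations, it is common to discard most of them by a marginal index before fitting a model. Fan and Lv [1] introduced the basic requirement for this step, the sure screening property: all active covariates should be retained with probability tending to one. For multiclass responses, Ni and Fang [2] used an index based on information gain, and He and Deng [3] treated groups of covariates through their joint entropy. Wang, Deng, and Yu [4] divided the information gain by the entropy of the group and called the resulting procedure GIGR-SIS. Their main result is its sure screening property, stated for categorical covariates in their Theorem 1 and for mixed covariates in their Theorem 2. Their proof splits the estimation error into three sums and controls logarithms of empirical probabilities by truncation. For continuous covariates, it also imports two lemmas, from Ni [5] and from [3], which assume upper and lower bounds on densities.

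General results on entropy estimation offer another route. Antos and Kontoyiannis [6] applied bounded differences to the empirical entropy. Stefani et al. [7] combined a continuity bound for mutual information with a deviation bound in total variation. Applied directly to tables of fixed size and signals of order $n^{-\tau}$ with $\tau>0$, both give an exponent of order $n^{1-2\tau}/\log^2n$, whereas [4] asserts $n^{1-2\tau}$. They also leave the random denominator and the random slices to be handled. Closer to our approach, Batu et al. [8] and Reshef et al. [9] used relative errors of probabilities in estimating entropy and mutual information. For slicing, Mai and Zou [10] compared partitions at sample quantiles with partitions at population quantiles.

In this paper, we write one minus the gain ratio as a quotient of two entropies. Each of them inherits the relative error of the table, by one line of Gibbs' inequality. That line is a form of the classical concavity of entropy [11], and we do not claim it as new. Our contribution is to apply it to the quotient, which removes the error decomposition, the truncation, and the need for a quantitative lower bound on the denominator. For continuous covariates, we count the observations between each sample percentile and its population counterpart, so the percentiles need not be shown to be close. The only concentration result we cite is Hoeffding's inequality [12].

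Section 2 defines the procedure, states the theorems, and compares them with those of [4]. Section 3 gives two examples concerning the hypotheses, and Section 4 concludes. The Appendix contains the complete proofs.

## 2. Theory and Method

We recall the index and the procedure of [4] before stating their properties.

### 2.1. Information Entropy and Information Gain Ratio

Let $(Z,Y)$ take finitely many values, with probability table $\mu(j,r)=P(Z=j,Y=r)$. Write $\mu(j,\cdot)$ and $\mu(\cdot,r)$ for the marginals, and put $\mu(j\mid r)=\mu(j,r)/\mu(\cdot,r)$. Omitting terms of probability zero, define

$$
H_\mu(Z)=\sum_j\mu(j,\cdot)\log\frac1{\mu(j,\cdot)},\qquad
H_\mu(Z\mid Y)=\sum_{j,r}\mu(j,r)\log\frac1{\mu(j\mid r)}. \tag{1}
$$

The information gain $H_\mu(Y)-H_\mu(Y\mid Z)$ equals $H_\mu(Y)+H_\mu(Z)-H_\mu(Z,Y)$. It is nonnegative and symmetric in $Y$ and $Z$. Hence the information gain ratio is

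$$
e(\mu)=\frac{H_\mu(Y)-H_\mu(Y\mid Z)}{H_\mu(Z)}
=1-\frac{H_\mu(Z\mid Y)}{H_\mu(Z)}\in[0,1]. \tag{2}
$$

We set $e(\mu)=0$ when $H_\mu(Z)=0$.

### 2.2. Grouped Feature Screening Procedure

Let $Y\in\{1,\dots,R\}$ be the response, with $R\ge2$, and let the $p$ covariates form $G\le p$ groups $X_1,\dots,X_G$. We observe $n$ independent copies of $(X_1,\dots,X_G,Y)$. The distribution and all dimensions may depend on $n$.

Each covariate is either categorical or continuous, and a group may contain both kinds. Here "continuous" means only that the marginal distribution function is continuous. A continuous covariate with distribution function $F_k$ is cut into $S_k\ge2$ slices, closed on the right, at percentiles $q_{k,l}$. In the sample it is cut at sample percentiles $\widehat q_{k,l}$. With $\widehat F_k$ the empirical distribution function, these satisfy

$$
F_k(q_{k,l})=\frac l{S_k},\qquad
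\Big|\widehat F_k(\widehat q_{k,l})-\frac l{S_k}\Big|\le\frac1n,\qquad 1\le l<S_k. \tag{3}
$$

Since ties have probability zero, the order statistic of rank $\lceil nl/S_k\rceil$ satisfies (3) almost surely. Any other percentile convention satisfying (3) may be used. A covariate cut at the same fixed points in the population and in the sample counts as categorical.

Let $Z_g\in\{1,\dots,J_g\}$, with $J_g\ge2$, record the combination of categories and population slices of $X_g$, and put $J=\max_gJ_g$. Let $\pi_g$ be the probability table of $(Z_g,Y)$. Let $\widehat\pi_g$ be the table of observed relative frequencies, formed with the sample slices. The screening index and its estimator are

$$
e_g=e(\pi_g),\qquad \widehat e_g=e(\widehat\pi_g). \tag{4}
$$

Let $D$ be the set of active groups, those on which the conditional distribution of $Y$ given all covariates depends, and let $I$ be its complement. With $c$ and $\tau$ as in (C2) below, GIGR-SIS selects

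$$
\widehat D=\{g:\widehat e_g\ge cn^{-\tau}\}. \tag{5}
$$

### 2.3. Group Feature Screening Property

We keep the numbering of the conditions in [4] but retain only the parts we need. All constants are independent of $n$.

**(C1)** For some $c_1>0$ and all $g,j,r$, we have $P(Z_g=j)\ge c_1/J_g$ and $P(Y=r\mid Z_g=j)\ge c_1/R$.

**(C2)** For some $c>0$ and $0\le\tau<1/2$, we have $\min_{g\in D}e_g\ge2cn^{-\tau}$.

**(C3)** For some $\varepsilon,\kappa\ge0$, we have $R=O(n^\varepsilon)$ and $J=O(n^\kappa)$.

**(C7)** For some $\delta>0$, we have $\liminf_{n\to\infty}\{\min_{g\in D}e_g-\max_{g\in I}e_g\}\ge\delta$.

In [4], (C1) also contains upper bounds, and (C3) also requires $2\tau+4\varepsilon+4\kappa<1$. Condition (C4) there bounds the class-conditional densities above. Condition (C5) requires continuous densities bounded below by a multiple of $n^{-\rho}$, where $0\le\rho<1/2$. Condition (C6) is our (C3) together with $2\tau+4\varepsilon+4\kappa+2\rho<1$. We use none of these additional requirements.

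**Theorem 1.** *Suppose that (C1)–(C3) hold and that every covariate is categorical. Then, for some constant $b>0$,*

$$
P(D\subseteq\widehat D)\ge1-O\Big(p\exp\big\{-bn^{1-(2\tau+2\varepsilon+2\kappa)}+(\varepsilon+\kappa)\log n\big\}\Big). \tag{6}
$$

*In particular, $P(D\subseteq\widehat D)\to1$ if $\log p=O(n^\alpha)$ with $0\le\alpha<1-(2\tau+2\varepsilon+2\kappa)$.*

**Theorem 2.** *Suppose that (C1)–(C3) hold and that each covariate is categorical or continuous. Then, for some constant $b>0$,*

$$
P(D\subseteq\widehat D)\ge1-O\Big(p\exp\big\{-bn^{1-(2\tau+2\varepsilon+3\kappa)}+(\varepsilon+\kappa)\log n\big\}\Big). \tag{7}
$$

*In particular, $P(D\subseteq\widehat D)\to1$ if $\log p=O(n^\alpha)$ with $0\le\alpha<1-(2\tau+2\varepsilon+3\kappa)$.*

The corresponding powers of $n$ in [4] are $1-(2\tau+4\varepsilon+4\kappa)$ and $1-(2\tau+4\varepsilon+4\kappa+2\rho)$, so (6) and (7) imply the bounds stated there. The printed statement of Theorem 2 in [4] lists only (C4)–(C6). However, (C2) defines its threshold, and its proof assumes (C1) through Lemma A.5 of that paper. Section 3.1 shows that the statement is false without (C1).

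The same argument also separates the active groups from the inactive ones.

**Theorem 3.** *Suppose that (C1) and (C7) hold and that each covariate is categorical or continuous. Put $M=\max\{\log p,\log n\}$. If $MR^2J^3/n\to0$, then*

$$
\liminf_{n\to\infty}\Big\{\min_{g\in D}\widehat e_g-\max_{g\in I}\widehat e_g\Big\}\ge\delta>0\quad\text{a.s.} \tag{8}
$$

Theorem 3 of [4] assumes $MR^4J^4/n^{1-2\rho}=O(1)$. Since

$$
\frac{MR^2J^3}{n}\le\Big(\frac{MR^4J^4}{n}\Big)^{3/4}\Big(\frac Mn\Big)^{1/4}, \tag{9}
$$

that assumption implies ours whenever $\log p=o(n)$. Under their assumption, this proviso is automatic if $\rho>0$, if $RJ\to\infty$, or if $O(1)$ is read as $o(1)$. Without any such proviso, the printed theorem is false, as Section 3.2 shows.

## 3. Examples

These examples justify the two qualifications above and are not used in the proofs. In both, $Y$ is uniform on $\{1,2\}$, each group has one covariate, and $R=J=2$. We write $h$ for the binary entropy function.

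### 3.1. Model 1: A Rare Category

For $n\ge4$, let $X_1$ be binary with

$$
P(X_1=1\mid Y=1)=1/n,\qquad P(X_1=1\mid Y=2)=3/n.
$$

Let $X_2$ be uniform on $(0,1)$ and independent of $(X_1,Y)$, so that $D=\{1\}$. Since $h(x)=x\log(1/x)+x+O(x^2)$,

$$
e_1=\frac{h(2/n)-\frac12h(1/n)-\frac12h(3/n)}{h(2/n)}\sim\frac{\log(27/16)}{4\log n}. \tag{10}
$$

Thus (C2) holds with $\tau=1/4$. The continuous covariate satisfies (C4) and (C5), and (C6) holds with $\varepsilon=\kappa=\rho=0$.

By the Poisson limit, the probability that each class contains exactly one observation with $X_1=1$ tends to $\frac34\exp(-2)$. On this event, let $n_1,n_2$ be the class sizes. The inequality $\log x\le x-1$ bounds the empirical information gain by Pearson's statistic divided by $n$, which equals

$$
\frac{(n_1-n_2)^2}{2(n-2)n_1n_2}=O_P(n^{-2}).
$$

The empirical entropy of $X_1$ is $h(2/n)\ge1/n$. Hence $\widehat e_1=O_P(n^{-1})$ on this event, and $\limsup_nP(D\subseteq\widehat D)\le1-\frac34\exp(-2)$. Sure screening can therefore fail without (C1).

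### 3.2. Model 2: Exponentially Many Covariates

Let $p=3^n+1$. Given $Y$, let $B_1\in\{0,1\}$ equal $Y-1$ with probability $3/4$. Let $B_2,\dots,B_p$ be fair bits and $U_1,\dots,U_p$ be uniform on $(0,1)$, all independent of one another and of $(B_1,Y)$. Put $X_g=B_g+U_g$, and cut each sample at its order statistic of rank $\lceil n/2\rceil$.

Every $X_g$ is uniform on $(0,2)$, and $D=\{1\}$. Moreover, $e_1=1-h(1/4)/\log2>0$ and $e_g=0$ for $g>1$. All the hypotheses printed in Theorem 3 of [4] hold, with $\rho=0$.

Given the observations of $(X_1,Y)$, each other covariate independently produces the same slice labels as $X_1$ with probability $\binom n{\lceil n/2\rceil}^{-1}\ge2^{-n}$. The probability that none does so is at most $\exp\{-(3/2)^n\}$, which is summable. Almost surely, therefore, $\max_{g\in I}\widehat e_g\ge\widehat e_1$ for all large $n$, and ranking consistency fails.

## 4. Conclusions

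Under (C1)–(C3), the sure screening bounds for GIGR-SIS follow from one deterministic inequality and the concentration of relative frequencies. The inequality does not involve the size of the table. Sample percentiles add only a counting step, which needs no density assumptions. Under (C1), (C7), and the growth condition of Theorem 3, the same deviation bound gives ranking consistency. We chose the argument for its brevity and do not claim that the exponents are optimal.

## Appendix

**Lemma A.1** (Hoeffding's inequality [12]). *If $\widehat P(A)$ is the relative frequency of a fixed event $A$ in $n$ independent, identically distributed observations, then for every $s>0$,*

$$
P\big(|\widehat P(A)-P(A)|>s\big)\le2\exp\{-2ns^2\}.
$$

**Lemma A.2.** *Let $\pi$ be a strictly positive probability table in which $Z$ has at least two values. If a probability table $\pi'$ satisfies $|\pi'-\pi|\le\eta\pi$ in every cell, then $|e(\pi')-e(\pi)|\le2\eta$.*

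*Proof.* Since $e\in[0,1]$, we may assume $\eta<1$, so $\pi'$ is also positive. If two positive probability tables satisfy $\mu\ge\lambda\nu$ in every cell, with $\lambda>0$, then

$$
H_\mu(Z\mid Y)\ \ge\ \lambda\sum_{j,r}\nu(j,r)\log\frac1{\mu(j\mid r)}\ \ge\ \lambda H_\nu(Z\mid Y). \tag{A.1}
$$

The first step holds because the logarithms are nonnegative. The second is Gibbs' inequality: by $\log x\le x-1$,

$$
\sum_{j,r}\nu(j,r)\log\frac{\mu(j\mid r)}{\nu(j\mid r)}\le\sum_{j,r}\nu(\cdot,r)\,\mu(j\mid r)-1=0.
$$

Applied to the marginals of $Z$, viewed as tables with one column, (A.1) also gives $H_\mu(Z)\ge\lambda H_\nu(Z)$.

Now $\pi'\ge(1-\eta)\pi$ and $\pi\ge\pi'/(1+\eta)$. Passing from $\pi$ to $\pi'$ therefore multiplies each of $H(Z\mid Y)$ and $H(Z)$ by a factor in $[1-\eta,1+\eta]$. By (2), each of the numbers $1-e(\pi)$ and $1-e(\pi')$ is then at least $\frac{1-\eta}{1+\eta}\ge1-2\eta$ times the other. Both lie in $[0,1]$, so they differ by at most $2\eta$. ∎

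Write $\|\cdot\|$ for the largest absolute entry of a table, and put

$$
a=\frac{c_1^2}{RJ},\qquad \Delta=\max_g|\widehat e_g-e_g|.
$$

Under (C1), every entry of every $\pi_g$ is at least $a$. Lemma A.2 with $\eta=t/2$ therefore gives, for every $t>0$,

$$
\max_g\|\widehat\pi_g-\pi_g\|\le at/2\quad\Longrightarrow\quad\Delta\le t. \tag{A.2}
$$

*Proof of Theorem 1.* The tables have at most $pRJ$ cells in total. By (A.2), Lemma A.1, and a union bound,

$$
P(\Delta>t)\le2pRJ\exp\Big\{-\frac{c_1^4\,nt^2}{2R^2J^2}\Big\}. \tag{A.3}
$$

By (C2), $\Delta\le cn^{-\tau}$ implies $D\subseteq\widehat D$. Taking $t=cn^{-\tau}$ and using (C3) gives (6). ∎

**Lemma A.3.** *If group $g$ contains $m$ continuous covariates, then for every $s>0$,*

$$
P\big(\|\widehat\pi_g-\pi_g\|>(1+4m)s\big)\le3RJ\exp\{-2ns^2\}.
$$

*Proof.* If $s<1/n$, the right side exceeds $12\exp(-2)>1$, so assume $s\ge1/n$. Consider the cells $\{Z_g=j,Y=r\}$ and, for each continuous covariate $k$ of the group and each $l$, the event that this covariate is at most $q_{k,l}$. Since $\sum_k(S_k-1)\le\prod_kS_k\le J$, there are at most $RJ+J\le3RJ/2$ such events. By Lemma A.1, outside an event of probability at most $3RJ\exp\{-2ns^2\}$, all their relative frequencies are within $s$ of their probabilities. Suppose this holds.

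One of the half-lines $(-\infty,q_{k,l}]$ and $(-\infty,\widehat q_{k,l}]$ contains the other. By (3), the fraction of observations lying in exactly one of them is therefore

$$
|\widehat F_k(\widehat q_{k,l})-\widehat F_k(q_{k,l})|
\le\frac1n+|F_k(q_{k,l})-\widehat F_k(q_{k,l})|\le2s. \tag{A.4}
$$

The definition of a cell involves at most $2m$ percentiles. Replacing them by their sample versions thus changes its relative frequency by at most $4ms$. Before the replacement, that frequency was within $s$ of $\pi_g(j,r)$. ∎

*Proof of Theorem 2.* A group with $m$ continuous covariates has $2^m\le J$, so $(1+4m)^2\le25\cdot2^m\le25J$. Apply Lemma A.3 to every group with $s=at/(10\sqrt J)$, so that $(1+4m)s\le at/2$. By (A.2) and a union bound,

$$
P(\Delta>t)\le3pRJ\exp\Big\{-\frac{c_1^4\,nt^2}{50R^2J^3}\Big\}. \tag{A.5}
$$

Taking $t=cn^{-\tau}$ and using (C2) and (C3) as before gives (7). ∎

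*Proof of Theorem 3.* Of the conditions, (A.5) uses only (C1). Fix $t>0$. Since $MR^2J^3/n\to0$, for all large $n$ we have $RJ\le n$, $\log(3pRJ)\le3M$, and $c_1^4nt^2/(50R^2J^3)\ge5M$. For these $n$,

$$
P(\Delta>t)\le\exp\{-2M\}\le n^{-2}.
$$

The Borel–Cantelli lemma, applied for $t=1,\frac12,\frac13,\dots$, gives $\Delta\to0$ almost surely. Finally,

$$
\min_{g\in D}\widehat e_g-\max_{g\in I}\widehat e_g\ \ge\ \min_{g\in D}e_g-\max_{g\in I}e_g-2\Delta,
$$

and (8) follows from (C7). ∎

## References

[1] J. Fan and J. Lv, "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society: Series B*, vol. 70, no. 5, pp. 849–911, 2008.

[2] L. Ni and F. Fang, "Entropy-based model-free feature screening for ultrahigh-dimensional multiclass classification," *Journal of Nonparametric Statistics*, vol. 28, no. 3, pp. 515–530, 2016.

[3] H. He and G. Deng, "Grouped feature screening for ultra-high dimensional data for the classification model," *Journal of Statistical Computation and Simulation*, vol. 92, no. 5, pp. 974–997, 2021.

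[4] Z. Wang, G. Deng, and J. Yu, "Group feature screening based on information gain ratio for ultrahigh-dimensional data," *Journal of Mathematics*, vol. 2022, Article ID 1600986, 2022.

[5] L. Ni, *Variable screening methods for ultra-high dimensional categorical covariates*, PhD dissertation, East China Normal University, Shanghai, China, 2019.

[6] A. Antos and I. Kontoyiannis, "Convergence properties of functional estimates for discrete distributions," *Random Structures & Algorithms*, vol. 19, pp. 163–193, 2001.

[7] A. G. Stefani, J. B. Huber, C. Jardin, and H. Sticht, "Confidence intervals for the mutual information," arXiv:1301.5942, 2013.

[8] T. Batu, S. Dasgupta, R. Kumar, and R. Rubinfeld, "The complexity of approximating the entropy," *SIAM Journal on Computing*, vol. 35, no. 1, pp. 132–150, 2005.

[9] Y. A. Reshef, D. N. Reshef, H. K. Finucane, P. C. Sabeti, and M. Mitzenmacher, "Measuring dependence powerfully and equitably," arXiv:1505.02213, 2015.

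[10] Q. Mai and H. Zou, "The fused Kolmogorov filter: a nonparametric model-free screening method," *The Annals of Statistics*, vol. 43, no. 4, pp. 1471–1497, 2015.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd edition, Wiley, 2006.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
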